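# Optimizing mutual intelligibility with an arbitrary population over an arbitrary channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a linguistic agent whose production and comprehension are the two conditionals of one measure on signals and meanings. Komarova and Niyogi proved that this self-consistency costs nothing when the agent faces a single language over a noiseless channel. We solve the optimization problem for every population of partners and every channel. (1) We give a min–max formula for the highest communicability. With $N$ signals and $M$ meanings, its value and a family of languages approaching it are found in $O((N+M)^2)$ operations. (2) We describe the average behaviors of populations by forest inequalities and find sharp bounds on the cost of self-consistency. The cost is at most one quarter of the unconstrained optimum. It is at most $3/16$ without noise, and at most $\eta/(2+2\eta)$ if only a fraction $\eta$ of the interactions depart from the noiseless single-language case. (3) We give a necessary and sufficient condition on a nondegenerate channel for the cost to vanish against every single language. With three or more signals, every sufficiently small nonzero noise violates this condition.

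*Keywords:* Linguistic agents; Optimal communication; Self-consistency; Noisy channel; Min–max theorem

## 1. Introduction

Consider an agent that joins a linguistic community. The members of the community may speak differently from one another, and signals may be corrupted in transit. If the agent could design speaking and listening separately, it would choose the best signal for each meaning and the best meaning for each signal. Write $U$ for the resulting probability of success.

In the model of Komarova and Niyogi [9], both behaviors must come from one association matrix. Write $V$ for the supremum of the probability of success over such *self-consistent* languages. The main theorem of [9] (Theorem 3.1 there, with its extensions in Section 3.2) says that $V=U$ when the community has one language and there is no noise. Outside this case, three questions arise:

- What is $V$, and which languages approach it?
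- How large can the cost $\Delta=U-V$ be?
- For which channels does the identity $V=U$ survive?

We answer them in Sections 3, 4 and 5, respectively.

### 1.1. Populations and noise in models of communication

The separate optimization of speaking and listening is the "calculator" strategy of Hurford [7] and the "obverter" strategy of Oliphant and Batali [11]. Both were designed for learning from a population. Optimal codes in the presence of noise have been studied with independent senders and receivers, for example in [6,17].

Self-consistency makes both settings harder. It is observed in [9, Section 1.2.1] that the average of self-consistent languages need not be self-consistent, so the construction given there does not apply to a population. For noisy channels, [9, Theorem B.1] obtains $V=U$ when the partner has a permutation language and the channel is diagonally dominant. Example B.4 of that paper has $V<U$, and its optimum is left undetermined. We know of no later solution of either problem.

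### 1.2. Main results and their relation to previous work

#### 1.2.1. What is the highest communicability?

Our main result, Theorem 3.1, holds for all populations and channels. It expresses $V$ as a maximum over loop-free maps, and $\Delta$ as the value of a packing problem. One quadratic-time algorithm solves both. Theorem 3.7 extends the result to countably infinite languages.

The role of loops and the use of powers of a small parameter come from [9]. Loop-free maps can be viewed as the *perfect matching forests* of Giles [5]. General matching forests can be optimized in cubic time [16], and their polytope is described by inequalities indexed by subpartitions [5,13]; see [8, Section 3.1]. In our problem the weight of an undirected edge is the sum of the weights of its two arcs. We show that single subsets then suffice and no matching algorithm is needed. Our proof adapts the contraction method of Chu–Liu and Edmonds for branchings, with the dual variables of Fulkerson and a dense implementation as in Tarjan [3].

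#### 1.2.2. The cost of self-consistency

The conditionals of a *single* measure are characterized by polynomial equations [10,14]. We show that their averages over a *population* are characterized, up to closure, by one condition: the entrywise maximum of the encoder and the decoder lies in the forest polytope of Edmonds [4] (Theorem 4.1). These averages form a special random utility polytope. For general polytopes of that kind, even testing membership is NP-hard; see [2].

We then prove the following (Theorems 4.2 and 4.3).

- In every environment, $V\ge \frac34U$.
- For noiseless populations with equally likely meanings, the closure of the set of possible pairs $(U,\Delta)$ is exactly
$$0\le U\le1,\qquad 0\le\Delta\le\min\Big\{\frac U4,\ \frac3{16},\ \frac{5-4U}{8}\Big\}.\tag{1}$$
- If a fraction $1-\eta$ of the interactions are noiseless and involve one fixed language, then $\Delta\le\eta/(2+2\eta)$. This is sharp for each $\eta\le1/2$. The case $\eta=0$ is the main theorem of [9].

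#### 1.2.3. Channels for which self-consistency is free

Theorem 5.1 characterizes the channels for which $V=U$ against all languages with a given signal marginal. The criterion compares the channel with its Bayesian reversal. It follows that, with at least three signals, the only invertible channels for which the theorem of [9] remains true are the permutations that are their own inverses.

Section 2 sets up the model, Sections 3–5 contain the proofs, and Section 6 concludes.

## 2. Communicability in a general environment

### 2.1. Languages and environments

Let $\mathcal S$ and $\mathcal M$ be disjoint, nonempty, finite or countable sets of signals and meanings, and put $W=\mathcal S\cup\mathcal M$. An *edge* is an unordered pair consisting of a signal and a meaning. An *arc* is such a pair with an order.

As in [9], a *language* is a probability measure $\mu$ on the edges. We write $\mu(u,v)=\mu(v,u)$ for the mass of an edge and $\mu(u)=\sum_v\mu(u,v)$. We set $\mu(v|u)=\mu(u,v)/\mu(u)$, or $0$ if $\mu(u)=0$. Thus $\mu(s|m)$ is the encoder and $\mu(m|s)$ is the decoder. A language is *full* if $\mu(u)>0$ for all $u\in W$.

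A *channel* is a stochastic matrix $T$ on $\mathcal S$, where $T(s,t)$ is the probability that $t$ is heard when $s$ is sent. An *environment* consists of a distribution $\sigma$ on $\mathcal M$ and a finite or countable list of partners. Partner $k$ is met with probability $\pi_k$, uses the language $\nu_k$, and is reached through the channel $T_k$. The environment is *noiseless* if every $T_k$ is the identity.

### 2.2. The communicability function

The agent speaks and listens equally often. Define weights on arcs by
$$w(s,m)=\frac{\sigma_m}{2}\sum_{k,t}\pi_k\,\nu_k(t|m)\,T_k(t,s),\qquad w(m,s)=\frac{\sigma_m}{2}\sum_{k,t}\pi_k\,T_k(s,t)\,\nu_k(m|t).\tag{2}$$
An agent using $\mu$ succeeds with probability
$$F(\mu)=\sum_{(u,v)}w(u,v)\,\mu(v|u).$$
For one partner $\mu_0$ and no noise, this is the function $F(\mu_0,\mu)$ of [9]. We put
$$U=\sum_{u\in W}\sup_v w(u,v),\qquad V=\sup_\mu F(\mu),\qquad \Delta=U-V.$$

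**Remarks.**

1. By (2),
$$w(m,s)\le\sigma_m/2,\qquad \sum_s w(s,m)\le\sigma_m/2.\tag{3}$$
Hence the signals contribute at most $1/2$ to $U$, and so do the meanings. In particular $0\le V\le U\le1$.
2. The results of Section 3 use only that $w\ge0$. They therefore also cover different channels in the two directions, unequal frequencies of speaking and listening, and partial credit for similar meanings.

## 3. Attaining the highest communicability

A *selection* is a partial map $f$ from $W$ to $W$ such that each $(u,f(u))$ is an arc. It is *total* if it is defined on all of $W$. For a function $c$ on arcs, write $c(f)=\sum_u c(u,f(u))$.

The cycles of a selection are disjoint and have even length. A cycle of length two is a signal and a meaning that choose each other. We call any longer cycle a *loop*.

### 3.1. Finite languages

Let $|\mathcal S|=N$, $|\mathcal M|=M$ and $n=N+M$. Given costs $c\ge0$ on arcs, a *$c$-packing* is a family of numbers $y_X\ge0$, indexed by the nonempty sets $X\subseteq W$, such that
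$$\sum_{X:\ u\in X,\ v\notin X}y_X\le c(u,v)\qquad\text{for every arc }(u,v),\tag{4}$$
$$\sum_{X:\ X\cap\{u,v\}\ne\emptyset}y_X\le c(u,v)+c(v,u)\qquad\text{for every edge }\{u,v\}.\tag{5}$$

**Theorem 3.1.** *For any environment with finitely many signals and meanings, put $c(u,v)=\max_{v'}w(u,v')-w(u,v)$. Then*
$$\sup_\mu F(\mu)=\max_f w(f)=U-\max_y\sum_X y_X,\tag{6}$$
*where $f$ ranges over loop-free selections and $y$ over $c$-packings. Given $w$, an optimal $f$ and an optimal $y$ can be found with $O(n^2)$ additions, subtractions and comparisons. For each $0<\varepsilon<1$, they yield an explicit full language $\mu_\varepsilon$ with $F(\mu_\varepsilon)\ge(1-\varepsilon)V$.*

The proof has three parts:

(a) languages and loop-free selections give the same supremum;

(b) every packing bounds the cost of every total loop-free selection from below;

(c) an algorithm finds a packing and a selection for which this bound is an equality.

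#### 3.1.1. Languages and loop-free selections

The first lemma is a form of the classical representation of proportional choice by a random ranking [1].

**Lemma 3.2.** *For every language $\mu$, finite or infinite, there is a random loop-free selection $f$ with $\Pr[f(u)=v]=\mu(v|u)$ for all arcs. If $\mu$ is full, then $f$ is total.*

**Proof.** Draw edges $e_1,e_2,\dots$ independently from $\mu$. Almost surely, each $u$ with $\mu(u)>0$ has a first index $i(u)$ such that $u\in e_{i(u)}$. Let $f(u)$ be the other end of this edge. Its distribution is $\mu(\cdot|u)$. Leave $f(u)$ undefined if $\mu(u)=0$.

We have $i(f(u))\le i(u)$, so $i$ is constant on any cycle of $f$. All vertices of that cycle then lie on one edge, and the cycle has length two. □

**Lemma 3.3.** *On a finite set $W$, every loop-free selection extends to a total loop-free selection $f$. For each $0<\varepsilon<1$ there is a full language $\mu_\varepsilon$ with $\mu_\varepsilon(f(u)|u)\ge1-\varepsilon$ for all $u$.*

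**Proof.** Suppose $f(u)$ is undefined. If $f(v)=u$ for some $v$, set $f(u)=v$. Otherwise choose $f(u)$ arbitrarily. In the first case $u$ lies on a cycle of length two, and in the second it lies on no cycle. No loop is created, and we repeat until $f$ is total.

Let $d(u)$ be the number of steps that $f$ takes to bring $u$ to a cycle. Following [9], give the edge $\{u,f(u)\}$ the weight $(\varepsilon/n)^{d(u)}$, give all other edges weight zero, and normalize. An edge is assigned a weight twice only if it is a cycle, and then both values are $1$. Every other positive edge at $u$ has the form $\{v,u\}$ with $f(v)=u$ and $d(v)=d(u)+1$. There are at most $n$ of these, so $\mu_\varepsilon(f(u)|u)\ge1/(1+\varepsilon)$. □

#### 3.1.2. The forest inequalities

Let $\mathcal P$ be the polytope of functions $x\ge0$ on arcs such that $\sum_vx(u,v)=1$ for every $u$, and
$$\sum_{\{u,v\}\subseteq X}\max\{x(u,v),x(v,u)\}\le|X|-1\qquad\text{for every nonempty }X\subseteq W,\tag{7}$$
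where the sum is over edges. We identify a selection with the indicator function of its arcs.

**Lemma 3.4.** *Every total loop-free selection belongs to $\mathcal P$. If $c\ge0$, $x\in\mathcal P$ and $y$ is a $c$-packing, then $c\cdot x\ge\sum_Xy_X$.*

**Proof.** Suppose the simple graph with edges $\{u,f(u)\}$ has a cycle. Each edge of the cycle is chosen by one of its ends, each vertex chooses only one edge, and the cycle has equally many edges and vertices. Hence $f$ runs around the cycle in one direction, which gives a loop. So for loop-free $f$ this graph is a forest, and (7) holds.

For an edge $e=\{u,v\}$, put $z_e=\min\{x(u,v),x(v,u)\}$. Then
$$c\cdot x=\sum_{(u,v)}c(u,v)\big(x(u,v)-z_{\{u,v\}}\big)+\sum_{e=\{u,v\}}\big(c(u,v)+c(v,u)\big)z_e.$$
Apply (4) to the first sum and (5) to the second. In the resulting lower bound, the coefficient of $y_X$ is
$$\sum_{u\in X,\ v\notin X}x(u,v)+\sum_{e\subseteq X}z_e=|X|-\sum_{\{u,v\}\subseteq X}\max\{x(u,v),x(v,u)\}\ge1.$$
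The equality holds because the arcs starting in $X$ have total $x$-value $|X|$. □

#### 3.1.3. Constructing the optimal selection

**Lemma 3.5.** *For any costs $c\ge0$, one can find in $O(n^2)$ operations a total loop-free selection $f$ and a $c$-packing $y$ with $c(f)=\sum_Xy_X$.*

**Proof.** We maintain a packing $y$, initially zero, and a partition of $W$ into *blocks*, initially singletons. Blocks change only by merging, and $y$ is supported on current and former blocks. Call an arc *tight* if (4) is an equality, and an edge *tight* if (5) is an equality.

*Contraction.* To *process* a current block $X$, increase $y_X$ from zero until an arc leaving $X$ or an edge contained in $X$ is tight. The increase may be zero. Record one such arc or edge as the *choice* of $X$.

This preserves feasibility. The only other constraints that contain $y_X$ are the constraints (5) for edges with exactly one end in $X$. No block formed so far contains both ends of such an edge. Its constraint (5) is therefore the sum of the constraints (4) for its two arcs. Since $y$ only increases and stays feasible, tight arcs and edges remain tight.

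First process all singletons. Then, as long as the chosen arcs of some current blocks $X_1,\dots,X_k$, $k\ge2$, lead cyclically from each block to the next, merge these blocks and process their union. When this stops, following the chosen arcs from any final block leads to a final block whose choice is an edge.

*Expansion.* We claim the following for every block $X$ ever formed and every nonempty $R\subseteq X$. There is a map $g:X\setminus R\to X$ along tight arcs such that:

(i) every orbit of $g$ reaches $R$;

(ii) each current or former block $Y\subseteq X$ is left by exactly one arc of $g$ if $Y\cap R=\emptyset$, and by none otherwise.

For a singleton there is nothing to prove. Let $X$ be formed from $X_1,\dots,X_k$, with chosen arcs $(a_j,b_j)$, where $a_j\in X_j$, $b_j\in X_{j+1}$ and indices are cyclic. If $X_j$ meets $R$, apply the claim inductively to $X_j$ and $R\cap X_j$. Otherwise apply it to $X_j$ and $\{a_j\}$, and set $g(a_j)=b_j$.

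An orbit moves around the cycle of blocks until it enters one that meets $R$, which proves (i). Property (ii) is clear for $Y=X$. For $Y\subseteq X_j$ it follows by induction, because the added arc $(a_j,b_j)$ leaves $Y$ exactly when $a_j\in Y$. This proves the claim.

Now apply the claim to each final block. If its choice is an arc $(a,b)$, take $R=\{a\}$ and set $f(a)=b$. If its choice is an edge $\{a,b\}$, take $R=\{a,b\}$ and set $f(a)=b$, $f(b)=a$. Elsewhere let $f=g$. Every orbit of $f$ ends in a chosen edge, so $f$ is total and loop-free.

To evaluate $c(f)$, use equality in (5) for the two arcs of each chosen edge, and equality in (4) for all other arcs. Let $Y$ be a block contained in a final block $X$, whose set $R$ is as above. If $Y\cap R=\emptyset$, then $y_Y$ is counted once, by an arc of $g$. Otherwise it is counted once, by the choice of $X$. Hence $c(f)=\sum_Yy_Y$.

*Running time.* For each ordered pair of distinct current blocks, store an arc between them with the least slack in (4). For each unordered pair, including a block paired with itself, store an edge with the least slack in (5). Store these slacks as well, using $\infty$ if there is no such arc or edge.

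Increasing $y_X$ subtracts the same amount from the arc entries leaving $X$ and from the edge entries involving $X$. So processing a block takes $O(n)$ operations. Merging $k$ blocks takes $O(kn)$ operations, by taking minima, and the values of $k$ sum to at most $2n$. Each search for a cycle takes $O(n)$ operations, since a block has at most one chosen arc. Expansion takes $O(n)$ operations per block. Fewer than $2n$ blocks are formed, so the total is $O(n^2)$. □

#### 3.1.4. Proof of Theorem 3.1

By Lemma 3.2, $F(\mu)$ is the expectation of $w(f)$ for a random loop-free $f$. Thus $V\le\max_fw(f)$. Since $w\ge0$, Lemma 3.3 shows that the maximum is attained by a total selection $f$, and that $F(\mu_\varepsilon)\ge(1-\varepsilon)w(f)$. This proves the first equality in (6).

For total selections, $w(f)=U-c(f)$. By Lemmas 3.4 and 3.5, the least cost of a total loop-free selection equals the largest value of a packing, and the algorithm finds both. □

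**Example 3.6.** Example B.4 of [9] has uniform $\sigma$ and
$$\mu_0\propto\begin{pmatrix}0.78&0.03&0.58\\0.72&0.94&0.20\\0.34&0.62&0.40\end{pmatrix},\qquad T=\begin{pmatrix}0.72&0.00&0.28\\0.28&0.43&0.29\\0.02&0.41&0.57\end{pmatrix}.$$
We read the rows of $\mu_0$ as meanings, which reproduces the loop found there. With rows again indexed by meanings,
$$6w(s,m)\approx\begin{pmatrix}.4184&.1804&.4012\\.4224&.2614&.3162\\.3135&.3166&.3699\end{pmatrix},\qquad 6w(m,s)\approx\begin{pmatrix}.4428&.2694&.2964\\.3292&.4129&.3468\\.2280&.3177&.3568\end{pmatrix}.$$
The best arcs form the loop $m_1\to s_1\to m_2\to s_2\to m_3\to s_3\to m_1$, and $U\approx0.39213$. At least one arc must change. The cheapest change of all is to redirect $s_1$ to $m_1$, and it removes the loop. Hence $V\approx0.39147$.

### 3.2. Infinite languages

Let $W_1\subseteq W_2\subseteq\cdots$ be finite sets with union $W$, each containing a signal and a meaning. Define $U_i$ and $V_i$ using the restriction of $w$ to the arcs within $W_i$. Formula (6) applies to these restricted weights.

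**Theorem 3.7.** *For every environment, $U_i\uparrow U$ and $V_i\uparrow V$. In particular, the finitely supported languages given by Theorem 3.1 approach the supremum over all languages.*

**Proof.** The first limit is monotone convergence. A language on $W_i$ is also a language on any larger set, so $V_i\le V_{i+1}\le V$.

Given $\mu$, take the random selection of Lemma 3.2 and keep only its arcs within $W_i$. It remains loop-free, so
$$\sum_{u,v\in W_i}w(u,v)\mu(v|u)\le V_i.$$
Letting $i\to\infty$ gives $F(\mu)\le\lim V_i$. □

## 4. Implications for populations

### 4.1. The average behavior of a population

The *average behavior* of a population is $\bar x(u,v)=\sum_k\pi_k\nu_k(v|u)$. In a noiseless environment,
$$w(u,v)=\tfrac12\sigma_m\,\bar x(v,u),\tag{8}$$
where $m$ is the meaning in $\{u,v\}$.

**Theorem 4.1.** *For finite $W$, the closure of the set of average behaviors of populations of full languages is $\mathcal P$. This polytope is the convex hull of the total loop-free selections.*

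**Proof.** By Lemmas 3.2 and 3.3, the closure equals that convex hull. By Lemma 3.4, the hull is contained in $\mathcal P$.

Suppose $x\in\mathcal P$ lies outside the hull. Then some $c$ satisfies $c\cdot x<c(f)$ for all total loop-free $f$. All these vectors have coordinate sum $n$, so we may add a constant to $c$ and assume $c\ge0$. Lemmas 3.4 and 3.5 now give an $f$ and a $y$ with $c\cdot x\ge\sum_Xy_X=c(f)$, a contradiction. □

### 4.2. Bounds on the cost of self-consistency

Call an environment *$\eta$-close to a single language* if
$$w=(1-\eta)w_0+\eta w',$$
where $w_0$ comes from one language $\mu_0$ without noise, $w'$ comes from any environment, and both use the given $\sigma$. One example is a noiseless population in which a share $1-\eta$ uses $\mu_0$. Another is a single partner reached through a channel with $T(s,s)\ge1-\eta$ for all $s$.

**Theorem 4.2.** *The following bounds hold for finite and infinite languages.*

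(a) *In every environment, $\Delta\le U/4$.*

(b) *In a noiseless environment, $\Delta\le3/16$. If $\sigma$ is uniform, then also $\Delta\le(5-4U)/8$.*

(c) *If the environment is $\eta$-close to a single language, then $\Delta\le\eta/(2+2\eta)$. If $\sigma$ is uniform, then $\Delta\le\eta/4$.*

**Proof.** By Theorem 3.7, it suffices to prove the bounds for $U_i-V_i$ with $i$ large. Let $g$ be a total selection on $W_i$ with $w(g)=U_i$. For a loop $C$ of $g$, let $\ell_C$ be the least weight of its arcs, and let $\sigma(C)$ be the total probability of its meanings. The loops are disjoint, so $\sum_C\sigma(C)\le1$. Deleting a lightest arc from each loop gives
$$U_i-V_i\le\sum_C\ell_C.\tag{9}$$

(a) A loop has at least four arcs, so the right side of (9) is at most $w(g)/4$.

(b) Let $C$ contain $k\ge2$ meanings. A loop-free selection cannot contain all $2k$ reversed arcs of $C$. Applying Lemma 3.2 to each partner, we obtain
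$$\sum_{(u,v)\in C}\bar x(v,u)\le2k-1.\tag{10}$$
Suppose $\ell_C>0$. Each meaning of $C$ lies on two of its arcs. By (8), (10) and the Cauchy–Schwarz inequality,
$$2k-1\ge4\ell_C\sum_{m\in C}\frac1{\sigma_m}\ge\frac{4\ell_Ck^2}{\sigma(C)}.$$
Since $(2k-1)/(4k^2)\le3/16$ for $k\ge2$, we have $\ell_C\le3\sigma(C)/16$. The first bound follows from (9).

Now let $\sigma$ be uniform on $M$ meanings, all contained in $W_i$. Put $\delta_m=1-\bar x(g(m),m)\ge0$. The signals contribute at most $1/2$ to $U_i$, so
$$\sum_m\delta_m\le2M(1-U_i).$$
Let $D=\sum_{m\in C}\delta_m$. In (10), the arcs of $C$ that start at meanings contribute $k-D$. Each of the other $k$ arcs contributes at least $2M\ell_C$. Therefore
$$2M\ell_C\le\frac{k-1+D}{k}\le\frac k4+\frac D2,$$
where we used $(k-2)^2\ge0$ and $k\ge2$. Summing over the loops gives $\sum_C\ell_C\le\frac18+\frac12(1-U_i)$, as required.

(c) Write $w_0(u,v)=\mu_0(u)K(u,v)$, where
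$$K(u,v)=K(v,u)=\frac{\sigma_m\,\mu_0(u,v)}{2\mu_0(u)\mu_0(v)},$$
$m$ is the meaning in $\{u,v\}$, and $K=0$ on edges of mass zero. On each loop $C$, choose an arc $(v,u)$ with the largest $K$. Then $w_0(u,v)\ge w_0(u,g(u))$.

Redirecting $u$ to $v$ replaces the loop by a cycle of length two. By (3), it loses at most
$$\eta\,w'(u,g(u))\le\eta\sigma_m/2,$$
where $m$ is now the meaning in $\{u,g(u)\}$. For uniform $\sigma$ this is at most $\eta\sigma(C)/4$.

For general $\sigma$, we may instead delete the arc starting at another meaning $m'$ of $C$, which loses at most $\sigma_{m'}/2$. The better of the two operations loses at most
$$\frac12\min\{\eta\sigma_m,\sigma_{m'}\}\le\frac{\eta(\sigma_m+\sigma_{m'})}{2(1+\eta)}\le\frac{\eta\,\sigma(C)}{2(1+\eta)}.$$
Neither operation creates a loop. Summing over $C$ proves both bounds. □

### 4.3. Sharpness of the bounds

**Theorem 4.3.** *For finite noiseless environments with uniform $\sigma$, the closure of the set of pairs $(U,\Delta)$ is the region (1). Both bounds in Theorem 4.2(c) are best possible for every $0<\eta\le1/2$.*

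**Proof.** Theorem 4.2 shows that all such pairs lie in (1). For the converse, take $b$ disjoint groups, each with meanings $m_1,m_2$ and signals $s_1,s_2,t_1,t_2$. Add one common meaning $m_0$ and one common signal $s_0$.

Define a random total selection with $f(m_0)=s_0$ and $f(s_0)=m_0$. In each group, for $j=1,2$, let:

- $f(t_j)=m_0$;
- $f(m_j)=s_j$ with probability $p_j$, $f(m_j)=t_j$ with probability $h\le1-p_j$, and $f(m_j)=s_0$ otherwise;
- $f(s_j)=m_{3-j}$ with probability $q_j$, and $f(s_j)=m_0$ otherwise.

The only possible loop in a group is $m_1\to s_1\to m_2\to s_2\to m_1$. Assume $p_1+p_2+q_1+q_2\le3$. The probabilities that its four arcs are absent then sum to at least one, so we can couple the choices so that some arc is always absent. Hence $\bar x=\mathbb E f$ is a limit of average behaviors, by Theorem 4.1. For fixed $W$, both $U$ and $V$ are continuous in $w$, so we may compute with $\bar x$ itself.

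Give each copy of $m_j$ the probability $\sigma_j$, and let all meanings have probability $O(1/b)$. Then $m_0$ and $s_0$ contribute $O(1/b)$ to any selection. By (8), the only arcs from the other vertices that can have positive weight are
$$w(s_j,m_j)=\tfrac12\sigma_jp_j,\qquad w(t_j,m_j)=\tfrac12\sigma_jh,\qquad w(m_{3-j},s_j)=\tfrac12\sigma_{3-j}q_j.$$
Four of these form a loop. A loop-free selection must omit one of the four in each group, and omitting one is enough. Theorem 3.1 gives
$$\Delta=\frac b2\min\{\sigma_1p_1,\ \sigma_2p_2,\ \sigma_2q_1,\ \sigma_1q_2\}+O(1/b).\tag{11}$$

Take $\sigma$ uniform, $p_1=p_2=p$ and $q_1=q_2=q\ge p$. As $b\to\infty$,
$$(U,\Delta)\longrightarrow\Big(\frac{p+q+h}{2},\ \frac p4\Big).$$
For fixed $p\in[0,3/4]$, we may take any $q\in[p,\min\{1,3/2-p\}]$ and any $h\in[0,1-p]$. The first coordinate then covers $[p,\min\{1,5/4-p/2\}]$. These intervals fill the region (1).

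Finally take $h=0$, $p_1=\eta$, $q_2=1-\eta$ and $p_2=q_1=1$. This is a mixture of just two loop-free selections. One has probability $1-\eta$ and omits $(m_1,s_1)$ in every group. The other has probability $\eta$ and omits $(s_2,m_1)$ in every group. Replacing them by the languages of Lemma 3.3 gives environments that are $\eta$-close to a single language.

For $\eta\le1/2$ and uniform $\sigma$, (11) tends to $\eta/4$. If instead $\sigma_2=\eta\sigma_1$, then $b\sigma_1\to1/(1+\eta)$ and (11) tends to $\eta/(2+2\eta)$. □

**Example 4.4.** With noise, the cost can reach $1/4$. Take four equally likely meanings, one partner who pairs $s_j$ with $m_j$, and the channel $s_j\mapsto s_{j+1}$, with indices modulo $4$. The positive arcs are $(s_{j+1},m_j)$ and $(m_j,s_{j-1})$, each of weight $1/8$. They form two loops, so $U=1$ and $V=3/4$.

## 5. Implications for noisy channels

We now consider one partner and $N$ signals, with $2\le N<\infty$. We assume that the channel $T$ has distinct rows $T_s$ and no zero column. In other words, signals are statistically distinguishable, and each can be heard.

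### 5.1. A criterion for zero cost

Let $r$ be a strictly positive distribution on $\mathcal S$. The Bayesian reversal of $T$ is the channel
$$T^*(s,t)=\frac{r_tT(t,s)}{\rho_s},\qquad \rho_s=\sum_tr_tT(t,s).$$
Call a signal *extreme* if its row is a vertex of the convex hull of the rows of $T$. Call two extreme signals *adjacent* if their rows span an edge of this polytope.

**Theorem 5.1.** *The following are equivalent.*

(a) *$V=U$ for every set of meanings, every $\sigma$, and every partner language with signal marginal $r$.*

(b) *The same holds for three meanings.*

(c) *For all adjacent $s,s'$, the vector $T^*_s-T^*_{s'}$ is a nonnegative multiple of $T_s-T_{s'}$.*

Condition (c) is the usual edge condition for a deformation of a polytope; compare [12]. It holds, for instance, if $T$ is reversible with respect to $r$, since then $T^*=T$.

**Proof.** For a partner language $\mu_0$ with signal marginal $r$, define vectors $a_m$ by $a_m(t)=\sigma_m\mu_0(t|m)/r_t$. Formula (2) becomes
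$$w(s,m)=\frac{\rho_s}2\,T^*_s\cdot a_m,\qquad w(m,s)=\frac{\mu_0(m)}2\,T_s\cdot a_m.\tag{12}$$

(c) ⇒ (a). By Theorem 3.7, we may restrict these weights to a finite, ordered set of meanings. For each $m$, let $g(m)$ be an extreme signal maximizing $T_s\cdot a_m$. For each $s$, let $g(s)$ be the first meaning maximizing $K(s,m)=T_s^*\cdot a_m$. By (12), $w(g)=U$.

From any vertex of a polytope, one can reach any vertex maximizing a linear function by a path of edges along which the function does not decrease. Apply this to the function $T_s\cdot a_m$. By (c), $K(s,m)$ does not decrease along the same path. Hence
$$K(s,m)\le K(g(m),m)\qquad\text{for every extreme }s.$$
All signals on a cycle of $g$ are extreme. So $K$ does not decrease from one edge of the cycle to the next, and it is therefore constant on the cycle. If $m\to s\to m'$ is part of the cycle, the tie-breaking rule gives $m'\le m$. Thus the cycle contains only one meaning. So $g$ is loop-free, and $V=U$ by Theorem 3.1.

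(a) ⇒ (b) is immediate.

(b) ⇒ (c). Suppose (c) fails for $s,s'$. Put $d=T_s-T_{s'}$ and $d^*=T^*_s-T^*_{s'}$. Either these vectors are linearly independent, or $d^*$ is a negative multiple of $d$. In both cases some vector $h$ satisfies $d\cdot h>0>d^*\cdot h$.

Choose $z$ such that the rows maximizing $T_t\cdot z$ are exactly those on the segment $[T_s,T_{s'}]$. For a small fixed $\delta>0$, the signal $s$ is the unique maximizer of $T_t\cdot(z+\delta h)$, and $s'$ is the unique maximizer of $T_t\cdot(z-\delta h)$. Put
$$a=\mathbf 1+\tau(z+\delta h),\qquad a'=\mathbf 1+\tau(z-\delta h).$$
For small $\tau>0$ these vectors are strictly positive. Since $T$ is stochastic, $s$ and $s'$ are still their unique maximizers. Since $T^*$ is stochastic,
$$\frac{T^*_s\cdot a}{T^*_{s'}\cdot a}-\frac{T^*_s\cdot a'}{T^*_{s'}\cdot a'}=2\tau\delta\,d^*\cdot h+O(\tau^2)<0$$
for small $\tau$. We can therefore multiply $a'$ by a positive constant so that
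$$T^*_s\cdot a'>T^*_s\cdot a,\qquad T^*_{s'}\cdot a>T^*_{s'}\cdot a'.\tag{13}$$

For small $\kappa>0$, define a strictly positive language with signal marginal $r$ by
$$\mu_0(t,m_1)=\kappa r_ta(t),\qquad \mu_0(t,m_2)=\kappa r_ta'(t),\qquad \mu_0(t,m_3)=r_t\big(1-\kappa a(t)-\kappa a'(t)\big).$$
Set $\sigma_{m_1}=\beta\,r\cdot a$ and $\sigma_{m_2}=\beta\,r\cdot a'$, with $\beta$ chosen so that the remaining probability $\sigma_{m_3}$ is small and positive. Then $a_{m_1}=\beta a$ and $a_{m_2}=\beta a'$. As $\sigma_{m_3}\to0$, we have $a_{m_3}\to0$, while $\beta$ stays bounded away from zero.

By (12) and (13), for small $\sigma_{m_3}$ the unique best arcs from $m_1,s,m_2,s'$ form the loop $m_1\to s\to m_2\to s'\to m_1$. No total loop-free selection has weight $U$, so Theorem 3.1 gives $V<U$. □

### 5.2. Invertible channels

**Corollary 5.2.** *Let $T$ be invertible. Then $V=U$ for every $\sigma$ and every partner language that uses all signals if and only if either $N=2$, or $T$ is a permutation matrix with $T^2=I$.*

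**Proof.** The rows of $T$ form a simplex, so all pairs of signals are adjacent. We must decide when condition (c) holds for every strictly positive $r$.

For $N=2$, the difference of the rows of a stochastic matrix is its determinant times $(1,-1)$. The determinants of $T$ and $T^*$ have the same sign, so (c) holds.

If $T$ is the matrix of a permutation $\phi$, then $T^*$ is the matrix of $\phi^{-1}$. Condition (c) asks that $e_{\phi^{-1}(s)}-e_{\phi^{-1}(s')}$ be a nonnegative multiple of $e_{\phi(s)}-e_{\phi(s')}$ for all $s\ne s'$. This holds exactly when $\phi^{-1}=\phi$.

It remains to show that for $N\ge3$, the validity of (c) for all $r$ forces $T$ to be a permutation matrix. Fix $s\ne s'$ and put $d=T_s-T_{s'}$. Since $T^*$ is invertible, the multiple in (c) is positive. Dividing coordinate $t$ of (c) by $r_t$ shows that the vector $(d(t)/r_t)_t$ lies in the span of columns $s$ and $s'$ of $T$.

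As $r$ varies, these vectors span all vectors supported on $\operatorname{supp}d$. This set has at least two elements, because $d\ne0$ and its coordinates sum to zero. So it has exactly two elements, and both columns are supported on it.

Thus any two columns of $T$ are supported on a common set of size two. If one column had two nonzero entries, all columns would be supported on those two positions, contradicting $\operatorname{rank}T\ge3$. So every column has one nonzero entry. Being invertible and stochastic, $T$ is a permutation matrix. □

**Remark 5.3.** Suppose $N\ge3$, $T\ne I$, and $T(s,s)>1/2$ for all $s$. Then $T$ is invertible by strict diagonal dominance [15], and it is not a permutation matrix. Hence $V<U$ for some language on three meanings and some $\sigma$, however weak the noise is. Theorem 4.2(c) shows that the loss is nevertheless at most $\frac12\max_s(1-T(s,s))$.

## 6. Conclusions

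The identity $V=U$ of [9] is the zero-cost case of a min–max formula that holds for every population and every channel. The optimal response is described by a loop-free selection, it is computable in quadratic time, and a packing certifies its optimality. A self-consistent agent can always approach at least three quarters of the success available to an unconstrained one, and this fraction cannot be improved.

Some finer questions remain. We have found the whole region of pairs $(U,\Delta)$ for noiseless populations only when $\sigma$ is uniform. The sharpness of Theorem 4.2(c) is proved for $\eta\le1/2$, and the criterion of Theorem 5.1 excludes channels with repeated rows or zero columns. Theorems 3.1 and 3.7 have none of these restrictions.
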